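\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\m}{\mathcal}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Tukey's median at the smallest sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How many observations does Tukey's median need before it can cope with heavy tails? In dimension $d$ it coincides with the sample mean for $n\le d+1$, while the known deviation bounds require $n\ge Cd$. We show that for elliptically symmetric data the answer is $d+2$. At this sample size, and without moment assumptions, Tukey's median satisfies a sub-Gaussian inequality governed by the effective rank, for failure probabilities down to $e^{-cn}$. The inequality holds for every larger $n$ as well, up to an explicit factor that matters only at very high confidence levels. We prove that this factor cannot be removed. We also find the order of the maximal depth for all $n\ge d+2$. When $2\le n-d=o(\log d)$, we show that the set of deepest points is asymptotically isometric to a space of convex sets in $\R^{n-d-1}$. In particular, for standard normal data and $3\le n-d=o(\log d)$, its diameter converges to $\sqrt{\pi-2}$.
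\end{abstract}
\maketitle

\section{Introduction}

The sample median is the classical remedy for heavy-tailed data on the real line. Its best known multivariate version is based on the halfspace depth of \citet{tukey} and \citet{dg}. Given $X_1,\ldots,X_n\in\R^d$, the empirical depth of a point $z$ is
\[
D_n(z)=\frac1n\min_{\|u\|_2=1}\big|\{i:\ \dotp{X_i-z}{u}\ge0\}\big|.
\]
We write $\wh d_n$ for the largest value of $D_n$. The convex polytope $R_n(0)$ on which this value is attained is called \emph{Tukey's set}, and its barycenter $\wh\mu_n$ is \emph{Tukey's median}. This estimator is affine equivariant and has no tuning parameters.

Suppose that the data are elliptically symmetric with center $\mu$ and shape matrix $\Sigma$. \citet{cgr} proved that the Mahalanobis error $\|\Sigma^{-1/2}(\wh\mu_n-\mu)\|_2$ is of order at most $\sqrt{d/n}$, however heavy the tails are. \citet{ms} used affine equivariance to show that for the Euclidean error, $d$ can be replaced by the effective rank $r(\Sigma)=\tr(\Sigma)/\|\Sigma\|$. The dimension is then absent from the bound, but it remains in the assumption $n\ge Cd$. Some assumption is needed. As Minsker and Shen point out, affinely independent observations span a simplex, and Tukey's median is then the sample mean. In fact, for $n\le d+1$ points in general position, every affine equivariant estimator that is symmetric in the observations equals the sample mean \citep{tyler}. This leads to the question studied here: \emph{at which sample size does Tukey's median begin to resist heavy tails?}

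One might guess that the transition takes place near $n=2d$. By the formula of \citet{wendel}, if $n\le(2-\delta)d$ and $d$ is large, then $\mu$ typically lies outside the convex hull of the sample. The deepest point of the distribution then has empirical depth zero, and the usual comparison of the empirical and population depths gives no information.

We show that the transition occurs much earlier, between $n=d+1$ and $n=d+2$. For example, for the standard multivariate Cauchy distribution, $\|\wh\mu_n-\mu\|_2$ is of order $\sqrt d$ when $n=d+1$, and it converges in probability to $\pi/2$ when $n=d+2$ and $d\to\infty$. Our results are as follows.
\begin{enumerate}
\item[(a)] The effective rank bound extends to all $n\ge d+2$, with no moment assumptions (Theorem \ref{th:main} and Corollary \ref{cor:rank}). It acquires a factor $\Lambda$, which is bounded unless $\log n\ll n-d\ll n$ and the confidence level is very high. This factor cannot be removed (Theorem \ref{th:lower}), so additional observations can make the tails of Tukey's median worse.
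\item[(b)] The maximal depth satisfies $n\wh d_n\asymp1+(n-d)/\log\frac{en}{n-d}$ with high probability (Theorem \ref{th:depth}).
\item[(c)] When $n-d=o(\log d)$, we find the limiting shape of Tukey's set (Theorem \ref{th:shape}). This gives exact constants for its diameter and for the largest error of a deepest point. The diameter was studied by \citet{ms} in the opposite regime of fixed $d$.
\end{enumerate}

The mechanism is easiest to see for $n=d+2$. Up to scaling, the observations then satisfy a single affine relation $\sum_i\lambda_iX_i=0$, $\sum_i\lambda_i=0$. Tukey's median is the \emph{Radon point} $\sum_i|\lambda_i|X_i/\sum_i|\lambda_i|$. An observation that lies far away must enter the relation with a small coefficient, and so it receives a small weight. For larger $n$ there are several relations, and the absolute value is replaced by the support function of a convex set.

The passage from points to their affine relations is Gale duality \citep{gale}, and its use to parametrize polytopes with prescribed facet normals is classical \citep{mcmullen}. Random Gale diagrams were studied by \citet{schneider}, and the Gale dual of a Gaussian sample was used by \citet{fnp}. The order of magnitude in (b) is familiar from the neighborliness of random polytopes \citep{dt}, and our lower bound for the depth uses the restricted isometry argument of \citet{candes}. Radon points also serve as building blocks in algorithms for approximate centerpoints \citep{cemst,fd}. We are not aware of earlier deviation bounds for Tukey's median of heavy-tailed data in the range $d+2\le n\le2d$.

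\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $B(z,r)$ for a closed ball, and $[n]=\{1,\ldots,n\}$. Inequalities between vectors are coordinatewise. Unless stated otherwise, $c,C,c_1,\ldots$ are positive absolute constants, and $c,C$ may change from line to line. Throughout the paper,
\[
d\ge2,\qquad k=n-d\ge2,\qquad \ell=\log(en/k).
\]
The letter $g$ denotes a standard normal vector of the appropriate dimension, and $\|f\|_{L_2}^2=\E f^2(g)$. A compact set $K$ has support function $h_K(x)=\max_{\theta\in K}\dotp{x}{\theta}$ and Gaussian width $w(K)=\E h_K(g)$.

We use the following standard facts without further comment; see \citet{vershynin} and \citet{blm}.
\begin{itemize}
\item If $f$ is $1$-Lipschitz, then $\Prob(f(g)\ge\E f(g)+u)\le e^{-u^2/2}$ and $\mathrm{var}(f(g))\le1$.
\item If $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix are within $\sqrt{m'}+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$. Its expected norm is at most $\sqrt m+\sqrt{m'}$.
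\item A $\delta$-separated finite set $T$ satisfies $w(T)\ge c\delta\sqrt{\log|T|}$ (Sudakov's inequality).
\end{itemize}

\section{Main results}

Let $X_1,\ldots,X_n$ be independent copies of
\[
X=\mu+\eta\,\Sigma^{1/2}U,
\]
where $\Sigma$ is positive definite, $U$ is uniform on the unit sphere of $\R^d$, and $\eta$ is an almost surely positive random variable independent of $U$. For normal data, Corollary 2.1 in \citet{ms} states that
\begin{equation}\label{eq:known}
\|\wh\mu_n-\mu\|_2\le C\|\Sigma\|^{1/2}\sqrt{\frac{r(\Sigma)+t}{n}}
\end{equation}
with probability at least $1-2e^{-t}$, provided that $d+t\le cn$. As noted there, the proof extends to a wide class of elliptically symmetric laws. Related guarantees for the Stahel--Donoho estimator \citep{dl} and for a Hodges--Lehmann version of Tukey's median \citep{my} also require $n$ to exceed a large multiple of $d$. Estimators such as that of \citet{lm} work for any ratio $n/d$, but they are not affine equivariant.

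\subsection{Deviation bounds and the maximal depth}
Define
\[
\Lambda=\Lambda(n,d,t)=\left(1+\frac{\min(k,\,t/k)}{\ell}\right)^{1/2}.
\]

\begin{theorem}\label{th:main}
There exist absolute constants $p_0,c,C>0$ such that the following holds. Let $n\ge d+2$, and let $\sigma$ satisfy $\Prob(\eta>\sigma\sqrt d)\le p_0$. Then for $0<t\le cn$,
\[
\max_{z\in R_n(0)}\|\Sigma^{-1/2}(z-\mu)\|_2\le C\sigma\Lambda\sqrt{\frac{d+t}{n}}
\]
with probability at least $1-Ce^{-t}$.
\end{theorem}

\begin{corollary}[Effective rank]\label{cor:rank}
Under the assumptions of Theorem \ref{th:main}, with probability at least $1-Ce^{-t}$,
\[
\|\wh\mu_n-\mu\|_2\le C\sigma\Lambda\|\Sigma\|^{1/2}\sqrt{\frac{r(\Sigma)+t}{n}}.
\]
\end{corollary}
\begin{proof}
Suppose that an affine equivariant estimator has Mahalanobis error at most $\rho$ with probability at least $1-p$. By Theorem 2.1 in \citet{ms}, its Euclidean error is at most $\rho\|\Sigma\|^{1/2}(\sqrt{r(\Sigma)/d}+\sqrt{2t/d})$ with probability at least $1-p-e^{-t}$. This gives the claim for $t\le d$. For $t>d$, use the inequality $\|x\|_2\le\|\Sigma\|^{1/2}\|\Sigma^{-1/2}x\|_2$.
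\end{proof}

\begin{remark}
The law of $\eta$ enters only through one quantile. If $\Sigma$ is the covariance matrix, then $\E\eta^2=d$ and one can take $\sigma=p_0^{-1/2}$. For the multivariate Cauchy distribution, $\sigma$ is an absolute constant as well.
\end{remark}

\begin{remark}
The factor $\Lambda$ is bounded for all $t\le cn$ if $k=O(\log n)$, and also if $n=O(k)$. These cases include $n=d+2$ and the setting of \eqref{eq:known}. In general, $\Lambda\le\sqrt2$ if $k\le\ell$ or $t\le k\ell$. If $k>\ell$, then $k\ell\ge\frac14\log^2n$, as one sees by treating $k\le\sqrt n$ and $k>\sqrt n$ separately. Hence $\Lambda\le\sqrt2$ for \emph{every} $n\ge d+2$ when $t\le\frac14\log^2n$.
\end{remark}

The proof of Theorem \ref{th:main} requires knowing how deep the deepest points are. The next result answers this question for an arbitrary law of $\eta$. It is proved in Appendix \ref{app:depth}.

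\begin{theorem}\label{th:depth}
Let $n\ge d+2$. Then $n\wh d_n\ge2$, and there are absolute constants $c_1,c,C>0$ such that
\begin{enumerate}
\item[(i)] $\Prob(n\wh d_n\le s)\le e^{-c_1k^2/s}$ for every integer $1\le s\le c_1k/\ell$;
\item[(ii)] $n\wh d_n\le C(1+k/\ell)$ with probability at least $1-Ce^{-cn}$.
\end{enumerate}
\end{theorem}

\subsection{The shape of Tukey's set}
Let $\m K_m$ be the family of compact convex sets $K\subset\R^m$ such that
\[
w(K)=1\quad\text{and}\quad\E[g\,h_K(g)]=0.
\]
The vector $\E[g\,h_K(g)]=\E\nabla h_K(g)$ is the Steiner point of $K$, and it belongs to $K$. Thus $\m K_m$ represents the compact convex sets with more than one point, up to translations and dilations. We equip it with the distance $\|h_K-h_{K'}\|_{L_2}$.

In the next theorem, $\mu$, $\Sigma$ and the law of $\eta$ may depend on $d$. We assume that $\xi=\sqrt d/\eta$ satisfies
\begin{equation}\label{eq:nu}
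\E\xi\to\nu\in(0,\infty)\quad\text{and}\quad\E\xi^2=O(1)\qquad\text{as }d\to\infty.
\end{equation}
This allows arbitrarily heavy upper tails of $\eta$. It holds with $\nu=1$ for the normal law and with $\nu=\sqrt{2/\pi}$ for the Cauchy law.

\begin{theorem}\label{th:shape}
Assume that $d\to\infty$, that $2\le k=o(\log d)$, and that \eqref{eq:nu} holds. With probability tending to $1$, $n\wh d_n=2$ and there is a map $\Psi$ from $\m K_{k-1}$ onto $\Sigma^{-1/2}(R_n(0)-\mu)$ such that
\[
\nu\|\Psi(K)-\Psi(K')\|_2=\|h_K-h_{K'}\|_{L_2}+o_P(1),\qquad
\nu\|\Psi(K)\|_2=\|h_K\|_{L_2}+o_P(1),
\]
uniformly over $K,K'\in\m K_{k-1}$.
\end{theorem}
\noindent The proof is given in Appendix \ref{app:shape}. The theorem has the following consequences.

\begin{corollary}[Exact constants]\label{cor:constants}
Under the assumptions of Theorem \ref{th:shape},
\begin{enumerate}
\item[(i)] $\max_{z\in R_n(0)}\|\Sigma^{-1/2}(z-\mu)\|_2\to\nu^{-1}\sqrt{\pi/2}$ in probability;
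\item[(ii)] if $k\ge3$, then $\diam(\Sigma^{-1/2}R_n(0))\to\nu^{-1}\sqrt{\pi-2}$ in probability;
\item[(iii)] if $k=2$, then for any deterministic nonzero vectors $u=u_d$,
\[
\frac{\sqrt n\,\dotp{\wh\mu_n-\mu}{u}}{\|\Sigma^{1/2}u\|_2}\to N\Big(0,\frac{\pi}{2\nu^2}\Big)\quad\text{in distribution}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma \ref{lem:convex} shows that $\|h_K\|_{L_2}^2\le\pi/2$ and $\|h_K-h_{K'}\|_{L_2}^2\le\pi-2$ on $\m K_{k-1}$. The segments with support functions $\sqrt{\pi/2}\,|x_1|$ and $\sqrt{\pi/2}\,|x_2|$ attain these bounds, which proves (i) and (ii). If $k=2$, then $\m K_1$ has a single element, so (i) gives the limit of $\|\Sigma^{-1/2}(\wh\mu_n-\mu)\|_2$. As in \citet{ms}, affine equivariance implies that the vector $\Sigma^{-1/2}(\wh\mu_n-\mu)$ is spherically symmetric. Since a coordinate of $\sqrt n\,U$ is asymptotically standard normal, (iii) follows.
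\end{proof}

The density $f$ of $\dotp{X-\mu}{u}/\|\Sigma^{1/2}u\|_2$ satisfies $f(0)\to\nu/\sqrt{2\pi}$. The variance in (iii) is therefore the limit of $1/(4f^2(0))$, the asymptotic variance of the univariate sample median. In this sense, with $d+2$ observations Tukey's median is already as accurate in each fixed direction as the median of the projected data.

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\textbf{Overview of the proof.} By affine equivariance, we assume in all proofs that $\mu=0$ and $\Sigma=I_d$. We first show that every point of depth at least $2/n$ is a weighted sum of Gaussian vectors. The weights are the values of a support function $h_K$ at $n$ independent Gaussian points of $\R^k$. The task is to prove that these weights are spread out, uniformly in $K$. To do so, we approximate $K$ by a finite set using Sudakov's inequality, and we control the approximation error using the depth of the point.

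We begin with a construction of the sample. Let $G$ be an $n\times k$ standard Gaussian matrix with rows $g_1,\ldots,g_n$. Let $V=V(G)$ be an $n\times d$ matrix whose columns form an orthonormal basis of $\ker G^T$. Let $O$ be a Haar distributed $d\times d$ orthogonal matrix, and let $W$ be a standard $d\times d$ Wishart matrix with $n$ degrees of freedom. We take $G,O,W$ and the radii $\eta_1,\ldots,\eta_n$ to be independent. The columns of $VO$ form a uniformly distributed orthonormal frame, so by the polar decomposition
\begin{equation}\label{eq:Z}
Z=VOW^{1/2}
\end{equation}
is an $n\times d$ standard Gaussian matrix. Almost surely, $G$ is injective and its range is $\ker Z^T$. Denoting the rows of $Z$ by $Z_i$, we may assume that
\[
X_i=Z_i/b_i,\qquad b_i=\|Z_i\|_2/\eta_i.
\]
The convex hull of the sample consists of the points $Z^Ta$ with $a\ge0$ and $\dotp{a}{b}=1$. Put $\beta=G^Tb\in\R^k$. Almost surely $\beta\ne0$: otherwise $b=Zv$ for some $v$, and all $X_i$ lie in one hyperplane.

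For a compact set $K\subset\R^k$, let
\[
a(K)=(h_K(g_1),\ldots,h_K(g_n)).
\]
Call a compact convex set $K\ne\{0\}$ with $0\in K$ \emph{$s$-admissible} if for every $S\subset[n]$ with $|S|\le s$ there is $\theta_S\in K$ such that $\dotp{g_i}{\theta_S}=h_K(g_i)$ for all $i\in S$. The next lemma is a form of Gale duality. It is deterministic and holds for any positive $b_1,\ldots,b_n$.

\begin{lemma}\label{lem:gale}
\begin{enumerate}
\item[(i)] If $nD_n(z)\ge s+1\ge2$, then there is an $s$-admissible set $K\subset\beta^\perp$ such that $z=Z^Ta(K)$ and $\dotp{a(K)}{b}=1$.
\item[(ii)] If $K\subset\beta^\perp$ is compact, $0\in K$ and $a(K)\ne0$, then the point
\[
\Psi(K)=\frac{Z^Ta(K)}{\dotp{a(K)}{b}}
\]
has depth at least $2/n$. It does not change when $K$ is dilated, or translated within $\beta^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the separation theorem,
\begin{equation}\label{eq:hull}
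nD_n(z)\ge s+1\iff z\in\conv\{X_i:\ i\notin S\}\ \text{ for all }|S|\le s.
\end{equation}
(i) Fix $a\ge0$ with $Z^Ta=z$ and $\dotp{a}{b}=1$, and let $K=\{\theta\in\beta^\perp:\ G\theta\le a\}$. The vectors $a'\ge0$ with $Z^Ta'=z$ and $\dotp{a'}{b}=1$ are exactly the vectors $a-G\theta$ with $\theta\in K$. In particular, $K$ is compact and convex, and $0\in K$. By \eqref{eq:hull}, for every $|S|\le s$ one of these vectors vanishes on $S$. Thus some $\theta_S\in K$ satisfies $\dotp{g_i}{\theta_S}=a_i$ for $i\in S$. It follows that $a(K)=a\ne0$ and that $K$ is $s$-admissible.

(ii) Let $\theta$ maximize $\dotp{g_i}{\cdot}$ over $K$. The vector $a(K)-G\theta$ is nonnegative, and its $i$-th coordinate is zero. It has the same image under $Z^T$ and the same inner product with $b$ as $a(K)$. Hence $\Psi(K)\in\conv\{X_j:\ j\ne i\}$ for every $i$, and \eqref{eq:hull} applies. The last claim follows from the identity $a(\lambda K+\theta)=\lambda a(K)+G\theta$ for $\lambda>0$.
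\end{proof}

Next, suppose that $k\le n/3$ and set $q=\lceil\sqrt{n/k}\rceil$, so that $\log q\ge\ell/4$. Let $\m T$ be the family of sets $T\subset\R^k$ with $0\in T$ and $|T|\le q$. Any compact set $K$ containing $0$ satisfies $w(K)\ge\E\dotp{g}{\theta}_+=\|\theta\|_2/\sqrt{2\pi}$ for all $\theta\in K$. Together with the variance bound for Lipschitz functions, this gives
\begin{equation}\label{eq:radius}
K\subset B(0,3w(K)),\qquad\|h_K\|_{L_2}\le\sqrt{1+2\pi}\,w(K)\le3w(K).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $K\subset\R^k$ be compact with $0\in K$, and let $\omega>0$. Suppose that $w(T)\le\omega$ for every $T\in\m T$ contained in $K$. Then one of these sets $T$ satisfies $K\subset T+B(0,C\omega/\sqrt\ell)$.
\end{lemma}
\begin{proof}
Let $\delta=C\omega/\sqrt\ell$, and take a maximal $\delta$-separated subset of $K$ containing $0$. If it had at least $q$ points, Sudakov's inequality would give a set $T\in\m T$ with $T\subset K$ and $w(T)\ge c\delta\sqrt{\log q}$. For large $C$ this exceeds $\omega$.
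\end{proof}

Sets of at most $q$ points obey a uniform law of large numbers. Let $\m H$ be the class of functions $h_T-h_{T'}$, where $T,T'$ are nonempty subsets of the unit ball of $\R^k$ with at most $q$ points each.

\begin{lemma}\label{lem:uniform}
For every $\eps\in(0,1)$ there is $c(\eps)>0$ with the following property. Let $k\le c(\eps)n$ and $M\le n$, let $\gamma_1,\ldots,\gamma_M$ be independent standard normal vectors in $\R^k$, and let $f:\R^M\to\R$ be $1$-Lipschitz. Put $F(h)=f(h(\gamma_1),\ldots,h(\gamma_M))$. Then
\[
\sup_{h\in\m H}|F(h)-\E F(h)|\le\eps\sqrt n
\]
with probability at least $1-3e^{-c(\eps)n}$.
\end{lemma}
\noindent The proof is a net argument, given in Appendix \ref{app:aux}. We can now bound the norm of a point in terms of its depth.

\begin{lemma}\label{lem:region}
There is an absolute constant $c_0\in(0,1/3)$ such that the following holds. Assume that $k\le c_0n$ and $\Prob(\eta\le\sigma\sqrt d)\ge1/2$. Then with probability at least $1-Ce^{-cn}$, for all integers $s\ge1$ and all $z$,
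\[
nD_n(z)\ge s+1\quad\Longrightarrow\quad\|z\|_2\le C\sigma\sqrt{1+\frac{k}{s\ell}}.
\]
\end{lemma}
\begin{proof}
The set $I=\{i:\ \eta_i\le\sigma\sqrt d\}$ is independent of $G$. With probability at least $1-Ce^{-cn}$, we have $|I|\ge n/4$ and
\begin{equation}\label{eq:Zbounds}
\|Z\|\le3\sqrt n,\qquad\min_i\|Z_i\|_2\ge\sqrt d/2.
\end{equation}
Apply Lemma \ref{lem:uniform}, conditionally on $I$ and with $\eps=1/12$, to the functions $f(x)=|I|^{-1/2}\sum_{i\in I}x_i$ and $f(x)=\|x\|_2$. After rescaling $T$ by means of \eqref{eq:radius}, we obtain
\begin{equation}\label{eq:twobounds}
\frac1{|I|}\sum_{i\in I}h_T(g_i)\ge\frac{w(T)}2,\qquad\|a(T)\|_2\le4w(T)\sqrt n\qquad\text{for all }T\in\m T,
\end{equation}
again with probability at least $1-Ce^{-cn}$.

For each $s\le n$, fix a partition of $[n]$ into $\lceil n/s\rceil$ blocks $S_j$ of size at most $s$. Let $G_j$ be the matrix with rows $g_i$, $i\in S_j$. The quantity $(\sum_j\|G_j\|^2)^{1/2}$ is a $1$-Lipschitz function of $G$, and $\E\|G_j\|^2\le3(s+k)$. Hence, with probability at least $1-ne^{-n/2}$,
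\begin{equation}\label{eq:blocks}
\Big(\sum_j\|G_j\|^2\Big)^{1/2}\le4\sqrt{n(1+k/s)}\qquad\text{for all }s\le n.
\end{equation}

Assume that all these events occur and that $nD_n(z)\ge s+1$. Take $K$ from Lemma \ref{lem:gale}(i), and write $a=a(K)\ge0$. Since $\dotp{a}{b}=1$ and $b_i\ge1/(2\sigma)$ on $I$, we have $\sum_{i\in I}a_i\le2\sigma$. The first inequality in \eqref{eq:twobounds} then shows that $w(T)\le\omega:=16\sigma/n$ for every $T\in\m T$ contained in $K$. Let $T$ be the set provided by Lemma \ref{lem:cover}.

For every block $S_j$, the point $\theta_{S_j}$ is the sum of a point of $T$ and a vector $u_j$ with $\|u_j\|_2\le C\omega/\sqrt\ell$. Therefore
\[
0\le a_i=\dotp{g_i}{\theta_{S_j}}\le h_T(g_i)+|\dotp{g_i}{u_j}|,\qquad i\in S_j.
\]
This is where the depth is used: one vector $u_j$ serves the whole block. By \eqref{eq:twobounds} and \eqref{eq:blocks},
\[
\|a\|_2\le\|a(T)\|_2+\frac{C\omega}{\sqrt\ell}\Big(\sum_j\|G_j\|^2\Big)^{1/2}\le\frac{C\sigma}{\sqrt n}\sqrt{1+\frac{k}{s\ell}}.
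\]
It remains to note that $\|z\|_2\le\|Z\|\,\|a\|_2\le3\sqrt n\,\|a\|_2$.
\end{proof}

We now deduce the theorem. We will choose $p_0\le1/2$ and a large absolute constant $C_0$, and we distinguish three cases.

\textbf{Case 1: $k\le c_0n$.} Let $s=\max(1,\lfloor c_1\min(k/\ell,k^2/t)\rfloor)$. By Theorem \ref{th:depth}, $n\wh d_n\ge s+1$ with probability at least $1-e^{-t}$. Moreover,
\[
\frac{k}{s\ell}\le\min\Big(\frac k\ell,\ C\max\Big(1,\frac{t}{k\ell}\Big)\Big)\le C\Lambda^2.
\]
Since $d\ge n/2$, the claim follows from Lemma \ref{lem:region}.

\textbf{Case 2: $k>c_0n$ and $n\le C_0d$.} Now $k/\ell\ge cn$, so Theorem \ref{th:depth} gives $\wh d_n\ge c_2$ with probability at least $1-e^{-cn}$, where $c_2\in(0,1)$ is absolute. Set $p_0=c_2/4$. With probability at least $1-Ce^{-cn}$, the bounds \eqref{eq:Zbounds} hold and at most $c_2n/2$ of the radii exceed $\sigma\sqrt d$. Let $z\ne0$ be a deepest point, and put $v=z/\|z\|_2$. At least $c_2n/2$ indices satisfy both $\dotp{X_i}{v}\ge\|z\|_2$ and $b_i\ge1/(2\sigma)$. Hence
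\[
\frac{c_2n}{2}\cdot\frac{\|z\|_2^2}{4\sigma^2}\le\|Zv\|_2^2\le9n.
\]
Thus $\|z\|_2\le C\sigma$, which suffices because $d/n\ge1/C_0$.

\textbf{Case 3: $n>C_0d$.} Here we use the standard argument, as in \citet{cgr}. By the Vapnik--Chervonenkis inequality, with probability at least $1-e^{-t}$ the empirical and true probabilities of all halfspaces differ by at most $\tau=C\sqrt{(d+t)/n}$. Then $D_n(0)\ge1/2-\tau$, and every deepest point $z\neq0$ satisfies
\[
2\tau\ge\Prob(0\le\eta U_1<\|z\|_2)\ge\tfrac12\Prob(0\le\sqrt d\,U_1<\|z\|_2/\sigma)\ge c_3\min(1,\|z\|_2/\sigma).
\]
Here $z$ is held fixed, $U_1$ is the first coordinate of $U$, and the last step uses that the density of $\sqrt d\,U_1$ is bounded below on $[0,1]$ by an absolute constant. If $C_0$ is large and $t/n$ is small, then $2\tau<c_3$, and so $\|z\|_2\le2\sigma\tau/c_3$. \qed

\section{Lower bounds at high confidence levels}\label{sec:lower}

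The factor $\Lambda$ is bounded both for the smallest and for the large sample sizes, so one may suspect that it is an artifact of the proof. We show that it is needed, already for a scale mixture of two normal laws.

\begin{theorem}\label{th:lower}
For every $p\in(0,1/2]$ there are constants $c,C>0$, depending only on $p$, with the following property. Suppose that $k\ge C\log n$ and $k^2\log k\le cn$. Then there is $L\ge1$ such that, for a sample from $(1-p)N(0,I_d)+pN(0,L^2I_d)$,
\[
\Prob\left(\|\wh\mu_n\|_2\ge c\sqrt{\frac{k}{\log n}}\right)\ge e^{-Ck^2\log k}.
\]
\end{theorem}

For $p=p_0/2$ and large $d$, this distribution satisfies the assumptions of Theorem \ref{th:main} with $\sigma=2$. If $t$ is a large multiple of $k^2\log k$, then $\Lambda\asymp\sqrt{k/\log n}$. Thus Theorem \ref{th:main} and Corollary \ref{cor:rank} are sharp up to constants for these values of $k$ and $t$. By contrast, Tukey's median of only the first $d+2$ observations has bounded error with probability at least $1-Ce^{-cn}$.

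\begin{proof}
We construct an event on which the maximal depth is only $2/n$. We then show that, on this event, most points of Tukey's set give substantial weight to the observations with large variance.

Write $X_i=Z_i/b_i$ with $Z$ as in \eqref{eq:Z}. This time the $b_i\in\{1,1/L\}$ are i.i.d.\ and independent of $(G,O,W)$. Let $J$ be the set of indices drawn from the second mixture component. Our assumptions force $n$ to be large, so $pn/2\le|J|\le2n/3$ with probability at least $1/2$. We condition on such a set $J$.

\textbf{Step 1: the maximal depth.} Let $e_1,\ldots,e_k$ be the standard basis of $\R^k$, and let $\m A$ be the event that
\[
\|g_j-\sqrt k\,e_j\|_2\le\tfrac14\quad\text{and}\quad\|g_{k+j}+\sqrt k\,e_j\|_2\le\tfrac14,\qquad j=1,\ldots,k.
\]
Each of these balls contains a cube of side $1/(2\sqrt k)$, on which the Gaussian density is at least $e^{-Ck}$. Hence $\Prob(\m A)\ge e^{-Ck^2\log k}$.

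Suppose that $\m A$ occurs and that $K$ is $2$-admissible. Let $\theta\in K$ have the largest norm $r>0$, and choose $j$ with $|\dotp{\theta}{e_j}|\ge r/\sqrt k$. Since $h_K\ge0$,
\[
\tfrac34r\le h_K(g_j)+h_K(g_{k+j})=\dotp{g_j+g_{k+j}}{\theta_{\{j,k+j\}}}\le\tfrac12r,
\]
which is impossible. By Lemma \ref{lem:gale}(i), $n\wh d_n=2$ on $\m A$.

\textbf{Step 2: Tukey's set is large.} Let $\tilde g_i$ be the orthogonal projection of $g_i$ onto $\beta^\perp$. We claim that, conditionally on any $g_1,\ldots,g_{2k}$ satisfying $\m A$, with probability at least $1/2$,
\begin{equation}\label{eq:coherence}
\|\tilde g_i\|_2^2\ge k/4,\qquad\dotp{\tilde g_i}{g_j}\le C_1\sqrt{k\log n}\qquad\text{for all }i\ne j,
\end{equation}
where $C_1$ is absolute.

To see this, note that $\m A$ implies $\dotp{g_i}{g_j}\le\sqrt k$ for distinct $i,j\le2k$, as well as $\|\sum_{j\le2k}b_jg_j\|_2\le2k$. Also, $n/4\le\sum_{j>2k}b_j^2\le n$. Since $k\ge C\log n$, Gaussian tail bounds and the union bound show that with conditional probability at least $1/2$, for all $i\neq j$,
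\[
\frac k2\le\|g_i\|_2^2\le2k,\qquad\dotp{g_i}{g_j}\le C\sqrt{k\log n},
\]
\[
\Big\|\sum_{m>2k}b_mg_m\Big\|_2\ge\frac{\sqrt{nk}}4,\qquad\Big|\sum_{m>2k,\,m\ne i}b_m\dotp{g_i}{g_m}\Big|\le C\sqrt{nk\log n}.
\]
As $k^2\le n$ and $n$ is large, it follows that $\|\beta\|_2\ge\sqrt{nk}/8$ and $|\dotp{g_i}{\beta}|\le C\sqrt{nk\log n}$. Thus the component of $g_i$ along $\beta$ has length at most $C\sqrt{\log n}$, and \eqref{eq:coherence} follows.

Set $L=\sqrt{k/\log n}/(8C_1)\ge1$. Given $a\in[1,2L]^n$, let $\theta_i=a_i\tilde g_i/\|\tilde g_i\|_2^2$. By \eqref{eq:coherence}, $\dotp{g_i}{\theta_i}=a_i$ and $\dotp{g_j}{\theta_i}\le1\le a_j$ for $j\ne i$. Hence $a=a(K)$ for $K=\{0,\theta_1,\ldots,\theta_n\}$. Applying Lemma \ref{lem:gale}(ii) with $a_i=x_i/b_i$, we conclude that
\begin{equation}\label{eq:cube}
\frac{\sum_ix_iX_i}{\sum_ix_i}\in R_n(0)\qquad\text{for all }x\in[1,2]^n.
\end{equation}

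\textbf{Step 3: a separating direction.} The inequality of \citet{gordon} states that for a closed subset $\m S$ of the unit sphere of $\R^n$,
\[
\min_{a\in\m S}\|Z^Ta\|_2\ge\sqrt{d-1}-w(\m S)-u
\]
with probability at least $1-e^{-u^2/2}$. Let $\m S$ be the set of nonnegative unit vectors, so that $w(\m S)\le\sqrt{n/2}$, and take $u=0.09\sqrt n$. We have $d-1\ge0.81n$, and every probability vector has Euclidean norm at least $n^{-1/2}$. Therefore, with probability at least $1-e^{-n/250}$, the convex hull of $Z_1,\ldots,Z_n$ is at distance at least $1/10$ from the origin. In that case there is a unit vector $v$ with
\begin{equation}\label{eq:margin}
\dotp{Z_i}{v}\ge1/10\qquad\text{for all }i.
\end{equation}
Since $k^2\log k\le cn$, the event $\m A$, \eqref{eq:coherence} and \eqref{eq:margin} hold together with probability at least $\Prob(\m A)/4$. We work on this event.

\textbf{Step 4: comparison of volumes.} Put $\eps=e^{-36/p}$ and $R'=\{z\in R_n(0):\ \dotp{z}{v}\le\eps L/20\}$. Let
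\[
Q=\{(\lambda z,\lambda):\ z\in R_n(0),\ 0\le\lambda\le2n\},
\]
and define $Q'$ in the same way from $R'$. The linear map $\Phi(x)=(\sum_ix_iX_i,\sum_ix_i)$ from $\R^n$ onto $\R^{d+1}$ has a kernel of dimension $k-1$. By \eqref{eq:cube}, $Q\supset\Phi([1,2]^n)$, so $R_n(0)$ has positive volume.

Every point $(\lambda z,\lambda)\in Q'$ equals $\Phi(x)$ for some $x\ge0$. By \eqref{eq:margin}, $\frac L{10}\sum_{i\in J}x_i\le\lambda\dotp{z}{v}\le\eps Ln/10$. Hence $Q'\subset\Phi(\Omega)$, where
\[
\Omega=\Big\{x\ge0:\ \sum_{i\notin J}x_i\le2n,\ \sum_{i\in J}x_i\le\eps n\Big\}.
\]
Let $\Pi$ be the orthogonal projection onto $(\ker\Phi)^\perp$. The volume of $\Pi([1,2]^n)$ is the sum of the absolute values of the maximal minors of a matrix with orthonormal rows. It is at least $1$ by the Cauchy--Binet formula. Consequently,
\[
\frac{\vol(R')}{\vol(R_n(0))}=\frac{\vol(Q')}{\vol(Q)}\le\frac{\vol(\Pi\Omega)}{\vol(\Pi([1,2]^n))}\le\vol(\Pi\Omega).
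\]
Each fiber of $\Omega+B(0,\eps)$ over $\Pi\Omega$ contains a $(k-1)$-dimensional ball of radius $\eps$, whose volume is at least $(\eps/k)^k$. On the other hand, a translate of $\Omega+B(0,\eps)$ lies in the set $\{x\ge0:\ \sum_{i\notin J}x_i\le4n,\ \sum_{i\in J}x_i\le3\eps n\}$. Therefore
\[
\vol(\Pi\Omega)\le\Big(\frac k\eps\Big)^k\frac{(4n)^{n-|J|}}{(n-|J|)!}\,\frac{(3\eps n)^{|J|}}{|J|!}\le k^ke^{7n}\eps^{|J|-k}\le e^{8n}\eps^{pn/4}=e^{-n}.
\]
So at least half of the volume of $R_n(0)$ lies outside $R'$. Since $\dotp{z}{v}\ge0$ on all of $R_n(0)$, the barycenter satisfies $\dotp{\wh\mu_n}{v}\ge\eps L/40$. This proves the theorem.
\end{proof}

\section{Discussion}

We have shown that under elliptical symmetry, Tukey's median resists heavy tails at every sample size at which it is not forced to equal the sample mean. For $n$ close to $d$, this happens although the center of the distribution typically has empirical depth zero. Several questions remain open.

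Theorem \ref{th:shape} describes all deepest points, but for $k\ge3$ it does not say which convex set corresponds to their barycenter. \emph{Is it asymptotically a ball?} We conjecture that it is. For normal data and fixed $m=k-1$, the efficiency of Tukey's median relative to the sample mean would then tend to $(\E\|g\|_2)^2/m$, where $g\in\R^m$. These numbers, $2/\pi,\ \pi/4,\ldots$, are the classical efficiencies of the spatial median in dimension $m$ \citep{brown}. Corollary \ref{cor:constants} confirms the case $m=1$.

Theorem \ref{th:lower} applies only for $k$ up to about $\sqrt{n/\log n}$, and we do not know whether the term $t/k$ in the definition of $\Lambda$ is sharp. Finally, the small constant $p_0$ is used only when $k>c_0n$ and $n\le C_0d$. In the other two cases of the proof, $\sigma\sqrt d$ can be a median of $\eta$. It would be interesting to know whether this is true for all sample sizes.

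\appendix

\section{Proof of Theorem \ref{th:depth}}\label{app:depth}

We use the construction and Lemmas \ref{lem:gale}--\ref{lem:uniform} of Section \ref{sec:proof}. By Radon's theorem, two disjoint parts of the sample have intersecting convex hulls. Any point of the intersection has depth at least $2/n$.

\subsection{The lower bound}
The following observation removes the radii from the problem.

\begin{lemma}\label{lem:ray}
Suppose that $y\ne0$ belongs to the convex cone generated by $\{X_i:\ i\notin S\}$ for every $|S|\le2s$. Then $n\wh d_n\ge s+1$.
\end{lemma}
\begin{proof}
For $|S|\le2s$, the set $\m I_S=\{\lambda\ge0:\ \lambda y\in\conv\{X_i:\ i\notin S\}\}$ is a nonempty compact interval. Since $\m I_S\cap\m I_{S'}\supset\m I_{S\cup S'}$, the intervals with $|S|\le s$ intersect pairwise. Hence they have a common point $\lambda$, and $nD_n(\lambda y)\ge s+1$ by \eqref{eq:hull}.
\end{proof}

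We also need the following result of \citet{candes}. Suppose that every submatrix formed by at most $2r$ columns of a given matrix has its squared singular values in $[2/3,4/3]$. Then every vector $x$ in the kernel of the matrix satisfies
\begin{equation}\label{eq:nsp}
\sum_{i\in S}|x_i|\le\sum_{i\notin S}|x_i|\qquad\text{for all }|S|\le r.
\end{equation}
Applied directly to $G^T/\sqrt k$, this would give a failure probability $e^{-ck}$. To improve it, we discard the offending columns one group at a time.

Start with $A_0=\emptyset$. Given $A_j\subset[n]$, let $\Pi_j$ be the orthogonal projection of $\R^k$ onto $\{g_i:\ i\in A_j\}^\perp$. Its rank is almost surely $k_j=k-|A_j|$. Call a nonempty set $S\subset[n]\setminus A_j$ with $|S|\le4s$ \emph{bad} if the matrix with columns $\Pi_jg_i/\sqrt{k_j}$, $i\in S$, has a squared singular value outside $[2/3,4/3]$. If there is a bad set $S_j$, put $A_{j+1}=A_j\cup S_j$; otherwise stop. We run this procedure for $0\le j<j_*:=\lceil k/(8s)\rceil$, so that $k_j\ge k/2$ throughout.

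Fix disjoint sets $S_0,\ldots,S_{j_*-1}$ of size at most $4s$. Conditionally on $(g_i)_{i\in A_j}$, the vectors $\Pi_jg_i$, $i\in S_j$, are independent and standard normal in a space of dimension $k_j$. If $c_1$ is small, the conditional probability that $S_j$ is bad is therefore at most $2e^{-c_4k}$, where $c_4$ does not depend on $c_1$. The number of choices for each $S_j$ is at most $(en/(4s))^{4s}$. For $1\le s\le c_1k/\ell$ and small $c_1$,
\[
\log2+4s\log\frac{en}{4s}=\log2+4s\ell+4s\log\frac k{4s}\le\frac{c_4k}{2}.
\]
By the union bound, the procedure finds $j_*$ bad sets with probability at most $e^{-c_4kj_*/2}\le e^{-c_1k^2/s}$.

Suppose that it stops at some $j<j_*$. Let $J=[n]\setminus A_j$ and $y=\sum_{i\in J}Z_i$, which is almost surely nonzero. We claim that $y$ lies in the cone generated by $\{Z_i:\ i\in J\setminus S\}$ for every $S\subset J$ with $|S|\le2s$. If not, Farkas' lemma gives $v$ such that $x=Zv$ satisfies $x_i\le0$ on $J\setminus S$ and $\sum_{i\in J}x_i>0$. Then $\sum_{i\in S}|x_i|>\sum_{i\in J\setminus S}|x_i|$. However, $G^Tx=0$, so $\sum_{i\in J}x_i\Pi_jg_i=0$. This contradicts \eqref{eq:nsp} with $r=2s$. Since $X_i$ is a positive multiple of $Z_i$, Lemma \ref{lem:ray} now proves part (i).

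\subsection{The upper bound}
Let $\eps\in(0,1/12]$ be a small absolute constant, to be chosen below. We may assume that $k/n$ is small enough for Lemma \ref{lem:uniform} to apply, since otherwise (ii) follows from $\wh d_n\le1$.

Fix an integer $s\le n$. Take disjoint sets $S_1,\ldots,S_M\subset[n]$ of size $s$, where $M=\lfloor n/s\rfloor$, and let $I$ be their union. Then $|I|\ge n/2$, and the vectors $\gamma_j=s^{-1/2}\sum_{i\in S_j}g_i$ are independent and standard normal. By Lemma \ref{lem:uniform}, \eqref{eq:radius} and Gaussian concentration, with probability at least $1-Ce^{-c(\eps)n}$ we have \eqref{eq:twobounds} for this set $I$, as well as
\[
\sum_jh_T(\gamma_j)\le w(T)\big(M+3\eps\sqrt{nM}\big)\ \text{ for all }T\in\m T,\qquad
\sum_j\|\gamma_j\|_2\le M\sqrt k+\eps\sqrt{nM}.
\]
Suppose that $K$ is $s$-admissible and that $K\subset T+B(0,\delta)$ for some $T\in\m T$. Then
\[
\sum_{i\in S_j}h_K(g_i)=\sqrt s\,\dotp{\gamma_j}{\theta_{S_j}}\le\sqrt s\,\big(h_T(\gamma_j)+\delta\|\gamma_j\|_2\big).
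\]
Summing over $j$ and dividing by $|I|=Ms$, we obtain
\begin{equation}\label{eq:average}
\bar a:=\frac1{|I|}\sum_{i\in I}h_K(g_i)\le w(T)\big(s^{-1/2}+5\eps\big)+\delta\big(\sqrt{k/s}+2\eps\big).
\end{equation}
By \eqref{eq:twobounds}, $w(T)\le2\bar a$ for all $T\in\m T$ contained in $K$. In particular $\bar a>0$, because $K\ne\{0\}$. Lemma \ref{lem:cover} allows us to take such a set $T$ and $\delta=C\bar a/\sqrt\ell$ in \eqref{eq:average}, which gives
\[
1\le C\big(s^{-1/2}+\eps+\sqrt{k/(s\ell)}\big).
\]
This is false if $\eps$ is small and $s=\lceil C_2(1+k/\ell)\rceil$ with $C_2$ large. If this value of $s$ exceeds $n$, there is nothing to prove. Otherwise no $s$-admissible set exists, and $n\wh d_n\le s$ by Lemma \ref{lem:gale}(i). \qed

\section{Proof of Theorem \ref{th:shape}}\label{app:shape}

The assumptions imply that $k/\ell\to0$. Identify $\R^{k-1}$ isometrically with $\beta^\perp$, so that $\m K_{k-1}\subset\m K_k$ with the same norms and distances. Let $\Psi$ be the map of Lemma \ref{lem:gale}. All $o_P$ terms below are uniform over $\m K_k$, so the dependence of $\beta$ on the data causes no difficulty.

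\textbf{Step 1: approximation.} Every $K\in\m K_k$ contains $0$ and lies in $B(0,3)$. By Lemma \ref{lem:cover} with $\omega=1$, it contains a set $T\in\m T$ such that $K\subset T+B(0,C/\sqrt\ell)$. Thus $0\le h_K(x)-h_T(x)\le C\|x\|_2/\sqrt\ell$. Since $\sum_i\|g_i\|_2^2=O_P(nk)$,
\begin{equation}\label{eq:approx}
\|h_K-h_T\|_{L_2}=o(1),\qquad\|a(K)-a(T)\|_2=o_P(\sqrt n).
\end{equation}
In particular, $w(T)=1-o(1)$.

\textbf{Step 2: the denominator of $\Psi$.} Let $\xi_i=\sqrt d/\eta_i$. By \eqref{eq:nu}, $\sum_i\xi_i=n(\nu+o_P(1))$ and $\sum_i\xi_i^2=O_P(n)$. Apply Lemma \ref{lem:uniform}, conditionally on the radii, to $f(x)=\sum_i\xi_ix_i/(\sum_i\xi_i^2)^{1/2}$. Together with \eqref{eq:approx}, this gives $\sum_i\xi_ih_K(g_i)=n(\nu+o_P(1))$. Since $h_K\ge0$ and $\max_i|b_i/\xi_i-1|=o_P(1)$, we get
\begin{equation}\label{eq:denominator}
\dotp{a(K)}{b}=n(\nu+o_P(1)).
\end{equation}

\textbf{Step 3: the numerator of $\Psi$.} Let $h$ be either $h_K$ or $h_K-h_{K'}$, where $K,K'\in\m K_k$. Put $x=(h(g_i))_{i\le n}$, and note that $\|h\|_{L_2}\le6$. We will show that
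\begin{equation}\label{eq:numerator}
\|Z^Tx\|_2=n\big(\|h\|_{L_2}+o_P(1)\big).
\end{equation}
Apply Lemma \ref{lem:uniform} with $f=\|\cdot\|_2$. For $h'\in\m H$, we have $\E F^2(h')=n\|h'\|_{L_2}^2$ and $\mathrm{var}(F(h'))\le4$, so $|\E F(h')-\sqrt n\|h'\|_{L_2}|\le2$. Subtracting a linear function from $h_T$ amounts to translating $T$. Using \eqref{eq:approx} and rescaling, we therefore obtain
\[
\|x-G\theta\|_2=\sqrt n\big(\|h-\dotp{\theta}{\cdot}\|_{L_2}+o_P(1)\big)\qquad\text{uniformly in }\|\theta\|_2\le14.
\]
Now $\|V^Tx\|_2=\min_\theta\|x-G\theta\|_2$, and the minimizer satisfies $\|G\theta\|_2\le\|x\|_2$. With probability tending to $1$, $\|x\|_2\le7\sqrt n$ for all $h$ and the smallest singular value of $G$ is at least $\sqrt n/2$. The minimizer then has norm at most $14$. Since $h$ is orthogonal to all linear functions,
\begin{equation}\label{eq:projection}
\|V^Tx\|_2=\sqrt n\big(\|h\|_{L_2}+o_P(1)\big).
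\end{equation}

Next, $Z^Tx=W^{1/2}O^TV^Tx$. We have $\tr(W)/d=n(1+o_P(1))$, and $\|W\|\le9n$ with probability tending to $1$. Condition on such $G$ and $W$. For a fixed $y\in\R^n$, the vector $O^TV^Ty$ is uniform on a sphere. By L\'evy's concentration inequality on the sphere, for fixed $\eps>0$ and large $d$,
\begin{equation}\label{eq:levy}
\big|\|Z^Ty\|_2-\sqrt n\,\|V^Ty\|_2\big|\le\eps\sqrt n\,\|y\|_2
\end{equation}
with conditional probability at least $1-2e^{-c\eps^2d}$.

The finite class $\m H_0$ constructed in the proof of Lemma \ref{lem:uniform} has $e^{o(n)}$ elements. With probability tending to $1$, \eqref{eq:levy} therefore holds for all vectors $y=(3h_0(g_i))_{i\le n}$ with $h_0\in\m H_0$. By \eqref{eq:approx} and \eqref{eq:rounding}, $x$ is within $o_P(\sqrt n)$ of such a vector. As $\|Z\|\le3\sqrt n$ and $\eps$ is arbitrary, \eqref{eq:projection} and \eqref{eq:levy} yield \eqref{eq:numerator}.

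Relations \eqref{eq:denominator} and \eqref{eq:numerator} give both asymptotic formulas of the theorem. By Lemma \ref{lem:gale}, the image $\Psi(\m K_{k-1})$ is exactly the set of points of depth at least $2/n$.

\textbf{Step 4: there are no deeper points.} A point of depth at least $3/n$ gives a $2$-admissible set $K$. After a translation and a dilation, we may assume that $K\in\m K_k$; it remains $2$-admissible. Apply \eqref{eq:average} with $s=2$, the set $T$ from Step 1, and arbitrarily small $\eps$. This gives $\bar a\le2^{-1/2}+o_P(1)$. On the other hand, $h_K\ge h_T$, so Lemma \ref{lem:uniform} gives $\bar a\ge w(T)-o_P(1)=1-o_P(1)$. Hence, with probability tending to $1$, no such set exists and $n\wh d_n=2$. \qed

\section{Auxiliary results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:uniform}}
Fix a $(1/q)$-net of the unit ball of $\R^k$ with at most $(3q)^k$ points. Let $\m H_0\subset\m H$ consist of the functions whose sets $T,T'$ lie in this net. Since $k\le4n/q^2$,
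\[
\log|\m H_0|\le2qk\log(3q)\le8n\log(3q)/q.
\]
Let $\Gamma$ be the matrix with rows $\gamma_j$. For $h_0\in\m H_0$, $F(h_0)$ is a $2$-Lipschitz function of $\Gamma$. It deviates from its mean by more than $\eps\sqrt n/2$ with probability at most $2e^{-\eps^2n/32}$. If $q$ is large enough in terms of $\eps$, then no such deviation occurs on $\m H_0$ with probability at least $1-2e^{-\eps^2n/64}$.

Moving the points of $T$ by vectors $u_1,u_2,\ldots$ changes $h_T(x)$ by at most $(\sum_i\dotp{x}{u_i}^2)^{1/2}$. Rounding $T$ and $T'$ to the net therefore produces, for each $h\in\m H$, a function $h_0\in\m H_0$ with
\begin{equation}\label{eq:rounding}
\Big(\sum_j\big(h(\gamma_j)-h_0(\gamma_j)\big)^2\Big)^{1/2}\le\frac{2\|\Gamma\|}{\sqrt q}.
\end{equation}
Finally, $\E\|\Gamma\|\le2\sqrt n$, and $\|\Gamma\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. On this event, rounding changes $F(h)-\E F(h)$ by at most $10\sqrt{n/q}$, which is less than $\eps\sqrt n/2$ for large $q$. \qed

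\subsection{Two inequalities for support functions}
The first inequality below is a special case of the correlation inequality of \citet{hu} for convex functions. For symmetric sets, the second follows from the work of \citet{lo}. We need it without symmetry, and we give a direct proof of both.

\begin{lemma}\label{lem:convex}
For all $m\ge1$ and $K,K'\in\m K_m$,
\[
\E[h_K(g)h_{K'}(g)]\ge1\qquad\text{and}\qquad\|h_K\|_{L_2}^2\le\pi/2.
\]
Consequently, $\|h_K-h_{K'}\|_{L_2}^2\le\pi-2$.
\end{lemma}
\begin{proof}
Let $h_K=\sum_{j\ge0}f_j$ and $h_{K'}=\sum_{j\ge0}\tilde f_j$ be the Hermite expansions, where $f_j$ and $\tilde f_j$ are the components of degree $j$. The definition of $\m K_m$ means that $f_0=\tilde f_0=1$ and $f_1=\tilde f_1=0$. For $\rho\in(0,1)$, the function
\[
x\mapsto\E h_K\big(\sqrt\rho\,x+\sqrt{1-\rho}\,g\big)=\sum_j\rho^{j/2}f_j(x)
\]
is smooth and convex. Let $A_\rho$ be its Hessian evaluated at a standard normal vector, and define $\tilde A_\rho$ in the same way from $K'$. Both matrices are positive semidefinite. With $\varphi(\rho)=\sum_j\rho^j\,\E[f_j(g)\tilde f_j(g)]$, the orthogonality relations for Hermite polynomials give
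\[
\rho^2\varphi''(\rho)=\E\tr(A_\rho\tilde A_\rho)\ge0.
\]
Since $\varphi(0)=1$ and $\varphi'(0)=0$, we get $\varphi(1)\ge1$. This is the first inequality.

Now take $K'=K$ and put $\alpha_j=\|f_j\|_{L_2}^2$. By homogeneity, $\dotp{x}{\nabla h_K(x)}=h_K(x)$ almost everywhere, while $\dotp{x}{\nabla f_j}=jf_j+\Delta f_j$. The function $h_K$ is Lipschitz, so $\sum_j\nabla f_j$ converges to $\nabla h_K$ in $L_2$. We may thus test the first identity term by term against polynomials, which yields $\Delta f_{j+2}=(1-j)f_j$. As $\tr(A_\rho^2)\le(\tr A_\rho)^2$,
\[
\varphi''(\rho)\le\rho^{-2}\,\E(\tr A_\rho)^2=\sum_j(j-1)^2\alpha_j\rho^j=\rho^2\varphi''(\rho)+\psi(\rho),
\]
where $\psi(\rho)=\varphi(\rho)-\rho\varphi'(\rho)$. Hence $\psi'=-\rho\varphi''\ge-\rho\psi/(1-\rho^2)$, which means that $\psi(\rho)/\sqrt{1-\rho^2}$ is nondecreasing. Since $\psi(0)=1$, it follows that $\psi(\rho)\ge\sqrt{1-\rho^2}$. Finally, $1-\psi(\rho)=\sum_{j\ge2}(j-1)\alpha_j\rho^j$, so
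\[
\|h_K\|_{L_2}^2-1=\sum_{j\ge2}\alpha_j=\int_0^1\frac{1-\psi(\rho)}{\rho^2}\,d\rho\le\int_0^1\frac{1-\sqrt{1-\rho^2}}{\rho^2}\,d\rho=\frac\pi2-1.\qedhere
\]
\end{proof}

\end{document}
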